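\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\util}{\widetilde{u}}
\newcommand{\rtil}{\widetilde{r}}
\newcommand{\pitil}{\widetilde{\pi}}

\begin{document}

\title{A short proof of entrywise recovery for ranking and synchronization via SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given noisy differences $r_i-r_j$ of an unknown vector $r\in\R^n$ along the edges of a random graph, the \textsc{SVD-RS} algorithm of d'Aspremont, Cucuringu and Tyagi estimates $r$ by a singular vector of the measurement matrix. Their main theorem bounds the error of this vector in the $\ell_\infty$ norm. We give a short proof of that theorem, in a somewhat stronger form. The proof consists of one algebraic identity, a standard bound on the spectral norm of the noise, and the scalar Bernstein inequality. It needs no subspace perturbation theorem, no entrywise estimate from the literature for powers of a random matrix, and no leave-one-out eigenvectors. The accompanying guarantees for the $\ell_2$ error, the ranks and the scores follow in a few lines each.
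\end{abstract}

\textbf{Keywords:} ranking, synchronization, spectral algorithms, singular value decomposition, entrywise perturbation bounds.

\tableofcontents

\section{Introduction}

Suppose that $n$ items carry unknown scores $r_1,\dots,r_n\in\R$, and that for some pairs $\{i,j\}$ we see a possibly corrupted value of $r_i-r_j$. In \emph{time synchronization} the scores are clock offsets, and one wants them up to a common shift. In \emph{ranking} they are strengths of players, and one wants their order.

For both tasks, d'Aspremont, Cucuringu and Tyagi \cite{DCT} proposed a spectral method called \textsc{SVD-RS}. To guarantee that \emph{every} item is placed near its true position, one has to control a singular vector entry by entry. This is the content of their $\ell_\infty$ recovery theorem \cite[Theorem 2]{DCT},\footnote{Theorem and lemma numbers for \cite{DCT} refer to the arXiv version.} the central and most demanding result of their analysis.

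\paragraph{Contributions.} We give a simpler proof of this theorem. Let $\nu$ be the noise-to-signal ratio of the model, defined in \eqref{eq:nu}.
\begin{itemize}
\item Theorem \ref{thm:linf} bounds the $\ell_\infty$ error by a constant times $\nu\sqrt{(\log n)/n}+\nu^3$. It implies \cite[Theorem 2]{DCT} over the whole range of parameters, with the stated success probability.
\item On the way, Theorem \ref{thm:l2} bounds the $\ell_2$ error by $30\nu$. The bound in \cite[Theorem 1]{DCT} has order $\sqrt\nu$.
\item Theorems \ref{thm:rank} and \ref{thm:score} deduce the guarantees for \textbf{ranks} and \textbf{scores} in \cite[Theorems 3 and 4]{DCT}.
\end{itemize}
We use only two outside results, both also used in \cite{DCT}: Bernstein's inequality and a spectral norm bound of Bandeira and van Handel \cite{BvH}.

\paragraph{Outline.} Section \ref{sec:related} compares the argument with earlier ones. Section \ref{sec:setup} recalls the model, the algorithm and the theorem to be proved. Our results are stated in Section \ref{sec:results} and derived in Section \ref{sec:proofs} from three lemmas. Section \ref{sec:conclusion} discusses their limits. The two outside results are stated in Appendix \ref{app:tools}, and the lemmas are proved in Appendix \ref{app:lemmas}.

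\paragraph{Notation.} We write $e$ for the vector of ones, $\norm{A}_2$ for the spectral norm of a matrix $A$, and $\log$ for the natural logarithm. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide absolute constants only.

\section{Related work}\label{sec:related}

We first describe the two existing analyses of \textsc{SVD-RS} known to us, and then the sources of the ideas that we borrow.

\subsection{Spectral ranking literature}

The proof of d'Aspremont et al.\ \cite{DCT} works with the leading two-dimensional singular subspace. It bounds the perturbation of this subspace by Wedin's theorem \cite{Wedin}, aligns two bases by an orthogonal matrix, and splits their difference into five terms using the squared eigenvalue equation. The error is then followed through the projection step of the algorithm. The hardest term involves the square of the noise matrix. It is handled by a skew-symmetric version of a theorem of Eldridge et al.\ \cite{EBW}, which rests on a combinatorial high-moment computation following Erd\H{o}s et al.\ \cite{EKYY}. From \cite{DCT} we keep the idea of squaring the equation and bounding the cubic remainder in $\ell_2$. We remove Wedin's theorem, the alignment, the error analysis of the projection, and the moment theorem.

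Zhong and Ling \cite{ZL} analyze the same estimator through the top eigenvector of a complex Hermitian matrix. They use the leave-one-out method of \cite{AFWZ,CFMW,ZB}, which compares the eigenvector with $n$ auxiliary eigenvectors and closes an inequality in which its $\ell_\infty$ norm appears on both sides. Their result improves the sample complexity of \cite{DCT}; see Remark \ref{rem:ZL}. Our proof has no auxiliary eigenvectors and no such self-referential estimate.

\subsection{Matrix perturbation literature}

Projecting an eigenvalue equation onto the complement of the signal space is the classical first step in proofs of $\sin\Theta$ theorems \cite{DK,Wedin}. Xie and Zhang \cite{XZ} develop entrywise eigenvector expansions with a linear and a quadratic noise term for general symmetric low-rank models. Applying Bernstein's inequality to a bilinear form in a random matrix is standard; see for instance O'Rourke et al.\ \cite{OVW}. Cand\`es and Recht \cite{CR} treat quadratic noise terms by separating out coincident indices, as we do.

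Splitting one row from the rest of the noise is also the starting point of leave-one-out arguments. There one fixes the rest and uses the randomness of the row. We condition in the opposite order, which reduces the quadratic term to the estimate already needed for the linear term.

\section{Problem setup and main results}\label{sec:setup}

We work in the Erd\H{o}s--R\'enyi Outliers (ERO) model as set up in \cite{DCT}. Fix a nonconstant $r\in[0,M]^n$ and $p,\eta\in(0,1]$. The measurement matrix $H\in\R^{n\times n}$ is skew-symmetric, and its entries for $i<j$ are independent, with
\[
H_{ij}=\begin{cases}
r_i-r_j & \text{with probability } \eta p,\\
\text{a uniform sample from } [-M,M] & \text{with probability } (1-\eta)p,\\
0 & \text{with probability } 1-p.
\end{cases}
\]
Put $\alpha=e^Tr/n$ and
\begin{equation}\label{eq:nu}
u_1=\frac{e}{\sqrt n},\qquad
u_2=\frac{r-\alpha e}{\norm{r-\alpha e}_2},\qquad
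\nu=\frac{M}{\eta\sqrt p\,\norm{r-\alpha e}_2},\qquad
\theta=\nu\sqrt{\frac{\log n}{n}}.
\end{equation}
The vectors $u_1,u_2$ are orthonormal, and
\begin{equation}\label{eq:mean}
\E[H]=\eta p(re^T-er^T)=\sigma(u_2u_1^T-u_1u_2^T),\qquad
\sigma=\eta p\sqrt n\,\norm{r-\alpha e}_2=\frac{M\sqrt{np}}{\nu}.
\end{equation}

The algorithm \textsc{SVD-RS} computes the plane spanned by two leading left singular vectors of $H$. It projects $u_1$ onto this plane, and takes a unit vector $\util_2$ in the plane orthogonal to the projection. This is its estimate of $\pm u_2$. Throughout, $\beta\in\{-1,1\}$ is chosen so that $\beta u_2^T\util_2\ge0$.

\subsection{Main idea: one equation for one vector}

We need only two properties of the output:
\begin{equation}\label{eq:two}
u_1^T\util_2=0,\qquad -H^2\util_2=\norm{H}_2^2\,\util_2.
\end{equation}
The first holds because $u_1$ differs from its projection by a vector orthogonal to the plane. For the second, let $w$ be an eigenvector of $HH^T=-H^2$ with a positive eigenvalue. Then $Hw$ is an eigenvector with the same eigenvalue, and $w^THw=0$. So the two largest singular values of $H$ are equal, and the whole plane lies in the top eigenspace of $-H^2$.

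Projecting the second equation in \eqref{eq:two} away from $u_1,u_2$ removes the signal from the left factor $H$. With $Z=(H-\E[H])/\sigma$, what remains is an exact formula for the error, whose main terms are $Zu_1$ and $Z^2u_2$. Once row $i$ of $Z$ is fixed, $(Z^2u_2)_i$ is an affine function of the other entries. Hence Bernstein's inequality applies to both terms.

\subsection{Summary of main theoretical results}\label{sec:summary}

In the notation \eqref{eq:nu}, the two recovery theorems of \cite{DCT} read as follows. Let $0<\varepsilon\le1/2$ and assume
\begin{equation}\label{eq:oldhyp}
\nu^{-1}\ge24\sqrt{5/3}\,(2+\varepsilon).
\end{equation}
There are constants $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, with these properties.
\begin{enumerate}
\item (\cite[Theorem 1]{DCT}.) With probability at least $1-2n\exp(-20pn/(3c_\varepsilon))$,
\begin{equation}\label{eq:oldl2}
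\norm{\util_2-\beta u_2}_2^2\le120\sqrt{5/3}\,(2+\varepsilon)\,\nu.
\end{equation}
\item (\cite[Theorem 2]{DCT}.) Suppose also that $p\ge\max\{\frac1{2n},\frac{2\log n}{15n}\}$ and $(\log n)^\xi\ge16/\kappa$, where $\xi>1$ and $0<\kappa<1$. Put $\mu=2/(\kappa+1)$. With probability at least
\[
1-2n\exp\Big(-\frac{20pn}{3c_\varepsilon}\Big)-\frac4n-2n^{1-\frac14(\log_\mu n)^{\xi-1}(\log_\mu \mathrm e)^{-\xi}},
\]
one has $\norm{\util_2-\beta u_2}_\infty\le4(2+\sqrt2)B+4\sqrt nB^2$, where
\begin{equation}\label{eq:B}
B=C_\varepsilon\left[\Big(\nu\sqrt{\log n}+\nu^2(\log n)^{2\xi}\Big)\Big(\frac1{\sqrt n}+\frac{M-\alpha}{\norm{r-\alpha e}_2}\Big)+\nu^3\right].
\end{equation}
\end{enumerate}
We prove both statements. In fact, two of the terms in \eqref{eq:B}, namely $\theta$ and $\nu^3$, already suffice.

\section{Theoretical results for \textsc{SVD-RS}}\label{sec:results}

Below, $c_0,C_0>0$ are absolute constants. We start with the $\ell_2$ error, which is treated in Section \ref{sec:pl2}.

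\begin{theorem}[$\ell_2$ recovery]\label{thm:l2}
If $\nu\le1/20$, then $\norm{\util_2-\beta u_2}_2\le30\nu$ with probability at least $1-2n\exp(-c_0np)$.
\end{theorem}

The main result is the entrywise bound, proved in Section \ref{sec:plinf}.

\begin{theorem}[$\ell_\infty$ recovery]\label{thm:linf}
If $\nu\le1/20$ and $p\ge\frac{2\log n}{15n}$, then with probability at least $1-2n\exp(-c_0np)-4/n$,
\[
\norm{\util_2-\beta u_2}_\infty\le C_0\left(\nu\sqrt{\frac{\log n}{n}}+\nu^3\right).
\]
\end{theorem}

To obtain the statements of Section \ref{sec:summary}, take $c_\varepsilon=20/(3c_0)$ and any $C_\varepsilon\ge C_0$. Condition \eqref{eq:oldhyp} gives $\nu\le1/20$. Then $(30\nu)^2\le45\nu$, which yields \eqref{eq:oldl2}. All terms in \eqref{eq:B} are nonnegative, so $C_0(\theta+\nu^3)\le B$, which yields \cite[Theorem 2]{DCT}.

\begin{example}\label{ex:lin}
For $r_i=i$ and $M=n$ we have $\nu=\Theta(1/(\eta\sqrt{np}))$. Theorem \ref{thm:linf} gives
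\[
\norm{\util_2-\beta u_2}_\infty\lesssim\frac{\sqrt{\log n}}{\eta n\sqrt p}+\frac1{(\eta^2np)^{3/2}}.
\]
This is $\lesssim1/(\sqrt n\log n)$ when $p\gtrsim\eta^{-2}(\log n/n)^{2/3}$. For fixed $\eta$, that amounts to order $n^{4/3}(\log n)^{2/3}$ measurements, as in \cite{DCT}.
\end{example}

\begin{remark}
The proof in \cite{DCT} uses $\norm{u_2}_\infty\le(M-\alpha)/\norm{r-\alpha e}_2$, which can fail when $\alpha>M/2$. Its last step also replaces the quantity $\sqrt n(M-\alpha)/\norm{r-\alpha e}_2$ of \cite[Lemma 5]{DCT} by $\sqrt2$, although it can be larger. We use neither step, so the theorem holds as printed for every $r$ satisfying its hypotheses.
\end{remark}

\begin{remark}\label{rem:ZL}
When $\nu\sqrt{\log n}$ is below a small constant, Zhong and Ling \cite{ZL} bound the error by a constant times $\nu\sqrt{\log n}\,\norm{u_2}_\infty$. Their bound has no $\nu^3$ term, and for $r_i=i$ it is informative with order $n\log n$ measurements. We do not reprove that improvement. When $\nu^3\le\theta$, Theorem \ref{thm:linf} is at least as strong up to a constant, since $\norm{u_2}_\infty\ge n^{-1/2}$.
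\end{remark}

\paragraph{Recovering ranks.} A permutation $\pi$ is consistent with a vector $w$ if $\pi(i)<\pi(j)$ implies $w_i\ge w_j$. The maximum displacement $\norm{\pitil-\pi}_\infty$ is the maximum over $i$ of the number of $j$ such that $\pi$ and $\pitil$ order $i,j$ differently.

\begin{theorem}\label{thm:rank}
Let $\rho=\min_{i\ne j}|r_i-r_j|>0$, and let $\pi$ be consistent with $r$. Under the assumptions and with the probability of Theorem \ref{thm:linf}, every $\pitil$ consistent with $\beta\util_2$ satisfies
\[
\norm{\pitil-\pi}_\infty\le\frac{4\norm{r-\alpha e}_2}{\rho}\,C_0(\theta+\nu^3).
\]
\end{theorem}

\paragraph{Recovering scores.} The score estimate analyzed in \cite{DCT} is $\rtil=\frac{\norm{H}_2}{\eta p\sqrt n}\util_2$. By \eqref{eq:two}, it is already centered.

\begin{theorem}\label{thm:score}
Under the assumptions and with the probabilities of Theorems \ref{thm:l2} and \ref{thm:linf} respectively,
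\[
\norm{\rtil-\beta(r-\alpha e)}_2\le40\nu\norm{r-\alpha e}_2,\qquad
\norm{\rtil-\beta(r-\alpha e)}_\infty\lesssim(\theta+\nu^3)\norm{r-\alpha e}_2.
\]
\end{theorem}

Theorem \ref{thm:rank} is \cite[Theorem 3]{DCT} with our smaller $\ell_\infty$ bound inserted. Theorem \ref{thm:score} implies \cite[Theorem 4]{DCT} for $C_\varepsilon$ large enough, since the two bounds there are at least $\sqrt{240\nu}\,\norm{r-\alpha e}_2$ and $B\norm{r-\alpha e}_2$.

\begin{example}
For $r$ and $p$ as in Example \ref{ex:lin}, we have $\rho=1$ and $\norm{r-\alpha e}_2=\Theta(n^{3/2})$. The maximum displacement and the largest score error are then both $\lesssim n/\log n$.
\end{example}

\section{Proofs}\label{sec:proofs}

We abbreviate $u=u_1$, $v=u_2$, $x=\beta\util_2$ and $c=v^Tx\in[0,1]$. Using \eqref{eq:mean}, write
\[
A=H/\sigma=vu^T-uv^T+Z,\qquad s=\norm{A}_2,\qquad\delta=\norm{Z}_2,\qquad Q=I-uu^T-vv^T.
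\]
The matrix $Z$ is skew-symmetric, with independent centered entries above the diagonal. Since $|H_{ij}|\le M$, $\E[H_{ij}^2]\le pM^2$ and $|r_i-\alpha|\le M$, we have
\begin{equation}\label{eq:basic}
\E[Z_{ij}^2]\le\frac{\nu^2}{n},\qquad
|Z_{ij}|\le\frac{2\nu}{\sqrt{np}},\qquad
\frac1{\sqrt n}=\norm{u}_\infty\le\norm{v}_\infty\le\frac{M}{\norm{r-\alpha e}_2}\le\nu.
\end{equation}

\subsection{Proof of Theorem \ref{thm:l2}}\label{sec:pl2}

\paragraph{Step 1: An identity for the error.} This step is deterministic.

\begin{lemma}\label{lem:id}
We have $x=cv+Qx$, $\;Ax=-cu+Zx$, $\;|s-1|\le\delta$, and
\begin{equation}\label{eq:id}
s^2Qx=-QZAx=c\,QZu-QZ^2x.
\end{equation}
If $\delta\le1/2$, then $1-c\le1-c^2\le4\delta^2$ and $\norm{x-v}_2\le3\delta$.
\end{lemma}

\paragraph{Step 2: The norm of the noise.} As in \cite{DCT}, this follows directly from \cite{BvH}.

\begin{lemma}\label{lem:norm}
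With probability at least $1-2n\exp(-c_0np)$, we have $\delta\le10\nu$.
\end{lemma}

\paragraph{Step 3: Combining the bounds.} On this event $\delta\le10\nu\le1/2$, so $\norm{x-v}_2\le3\delta\le30\nu$. \qed

\subsection{Proof of Theorem \ref{thm:linf}}\label{sec:plinf}

\paragraph{Step 1: Reading the identity entry by entry.} Suppose that $\delta\le1/2$. Substituting $x=v+(x-v)$ in the last term of \eqref{eq:id} gives
\[
x-v=(c-1)v+\frac1{s^2}\Big[c\,QZu-Z^2v+(uu^T+vv^T)Z^2v-QZ^2(x-v)\Big].
\]
By Lemma \ref{lem:id} and \eqref{eq:basic}, the entries of $(c-1)v$ are at most $4\delta^2\nu$ in absolute value, and those of $(uu^T+vv^T)Z^2v$ are at most $2\delta^2\nu$. Also $\norm{QZ^2(x-v)}_2\le3\delta^3$ and $s^{-2}\le4$. Therefore
\begin{equation}\label{eq:det}
\norm{x-v}_\infty\le4\norm{QZu}_\infty+4\norm{Z^2v}_\infty+12\delta^2(\nu+\delta).
\end{equation}

\paragraph{Step 2: Bounding the two noise terms.} Both are controlled by the same form of Bernstein's inequality. The bound on $v^TZu$ is needed only for Theorem \ref{thm:score}.

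\begin{lemma}\label{lem:conc}
If $p\ge\frac{2\log n}{15n}$, then with probability at least $1-4/n$,
\[
\norm{QZu}_\infty\le27\theta,\qquad|v^TZu|\le27\theta,\qquad
\norm{Z^2v}_\infty\le3\theta\delta+144\nu^3+\delta^2\nu.
\]
\end{lemma}

\paragraph{Step 3: Combining the bounds.} The events of Lemmas \ref{lem:norm} and \ref{lem:conc} hold together with the probability claimed. On them $\delta\le10\nu\le1/2$, so each term in \eqref{eq:det} is $\lesssim\theta+\nu^3$. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

This is the counting argument of \cite{DCT}, which follows Fogel et al.\ \cite{FdAV}. If $\pi$ and $\pitil$ order $i,j$ differently, then $(v_i-v_j)(x_i-x_j)\le0$, so $|v_i-v_j|\le2\norm{x-v}_\infty$. The entries of $v$ are at least $\rho/\norm{r-\alpha e}_2$ apart. For fixed $i$, there are thus at most $2\norm{x-v}_\infty\norm{r-\alpha e}_2/\rho$ such entries $v_j$ on each side of $v_i$. Now apply Theorem \ref{thm:linf}. \qed

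\subsection{Proof of Theorem \ref{thm:score}}

We have $\beta\rtil-(r-\alpha e)=\norm{r-\alpha e}_2\,(sx-v)$. On the event of Lemma \ref{lem:norm},
\[
\norm{sx-v}_2\le|s-1|+\norm{x-v}_2\le4\delta\le40\nu.
\]
If the event of Lemma \ref{lem:conc} holds too, then $|u^TZx|\le|v^TZu|+\delta\norm{x-v}_2\le27\theta+3\delta^2$. From $s^2=\norm{Ax}_2^2=c^2-2c\,u^TZx+\norm{Zx}_2^2$ we get $|s-1|\le|s^2-1|\le54\theta+11\delta^2$. Hence
\[
\norm{sx-v}_\infty\le\tfrac32\norm{x-v}_\infty+|s-1|\,\nu\lesssim\theta+\nu^3,
\]
as required. \qed

\section{Conclusion and future directions}\label{sec:conclusion}

All four guarantees of \cite{DCT} for \textsc{SVD-RS} follow from the identity \eqref{eq:id} and two standard concentration inequalities. The noise enters only through independence, centering and \eqref{eq:basic}, so the uniform law of the outliers plays no special role.

The remainder $QZ^2(x-v)$ was bounded in $\ell_2$, and this is why the sample complexity in Example \ref{ex:lin} is that of \cite{DCT} rather than that of \cite{ZL}. It would be interesting to reach the latter by an equally short argument. We have also not treated the normalized algorithm \textsc{SVD-NRS} of \cite{DCT}, where the random degrees have to be controlled as well.

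\appendix

\section{Concentration inequalities}\label{app:tools}

\begin{theorem}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}, with $\varepsilon=1/2$}]\label{thm:bvh}
There is an absolute constant $K$ with the following property. Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $\sum_j\E[X_{ij}^2]\le a^2$ for all $i$, and $|X_{ij}|\le b$ for all $i,j$. Then for $t\ge0$,
\[
\prob\big(\norm{X}_2\ge3\sqrt2\,a+t\big)\le m\exp\big(-t^2/(Kb^2)\big).
\]
\end{theorem}

\begin{theorem}[{Bernstein's inequality \cite[Chapter 2]{BLM}}]\label{thm:bern}
Let $X_1,\dots,X_m$ be independent and centered, with $|X_k|\le b$ and $\sum_k\E[X_k^2]\le V$. Then $\prob(|\sum_kX_k|\ge y)\le2\exp\big(-\frac{y^2}{2(V+by/3)}\big)$ for $y>0$. In particular, for $t>0$,
\[
\prob\Big(\Big|\sum_kX_k\Big|>\sqrt{2Vt}+\tfrac23bt\Big)\le2\exp(-t).
\]
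\end{theorem}

\section{Proofs of the lemmas from Section \ref{sec:proofs}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:id}}

By \eqref{eq:two}, $u^Tx=0$ and $s^2x=-A(Ax)$. The first relation gives $x=cv+Qx$ and $Ax=-cu+Zx$. Applying $Q$ to the second and using $QA=QZ$ gives \eqref{eq:id}. Since $\norm{vu^T-uv^T}_2=1$, the triangle inequality gives $|s-1|\le\delta$.

If $\delta\le1/2$, then $s\ge1/2$, and the first equality in \eqref{eq:id} shows that $\norm{Qx}_2\le\delta/s\le2\delta$. Hence $1-c\le1-c^2=\norm{Qx}_2^2\le4\delta^2$, and $\norm{x-v}_2^2=2(1-c)\le8\delta^2$. \qed

\subsection{Proof of Lemma \ref{lem:norm}}

Let $S$ be the upper triangular part of $Z$, and let $X=\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$. Then $\delta=\norm{S-S^T}_2\le2\norm{S}_2=2\norm{X}_2$. By \eqref{eq:basic}, Theorem \ref{thm:bvh} applies with $m=2n$, $a=\nu$ and $b=2\nu/\sqrt{np}$. Taking $t=\nu/2$ gives $\norm{X}_2\le5\nu$ outside an event of probability at most $2n\exp(-np/(16K))$. Set $c_0=1/(16K)$. \qed

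\subsection{Proof of Lemma \ref{lem:conc}}

By \eqref{eq:basic} and the assumption on $p$, all entries of $Z$ are at most $6\nu/\sqrt{\log n}$ in absolute value. Let $W$ be either $Z$, or $Z$ with one fixed row and the matching column set to zero. For deterministic $f,g\in\R^n$,
\[
f^TWg=\sum_{j<k}W_{jk}(f_jg_k-f_kg_j),\qquad
\sum_{j<k}(f_jg_k-f_kg_j)^2=\norm{f}_2^2\norm{g}_2^2-(f^Tg)^2.
\]
Apply Theorem \ref{thm:bern} with $V=\nu^2\norm{f}_2^2\norm{g}_2^2/n$, $\;b=12\nu\norm{f}_\infty\norm{g}_\infty/\sqrt{\log n}$ and $t=3\log n$. With probability at least $1-2/n^3$,
\begin{equation}\label{eq:bil}
|f^TWg|\le3\theta\,\norm{f}_2\norm{g}_2+24\nu\sqrt{\log n}\,\norm{f}_\infty\norm{g}_\infty.
\end{equation}

\paragraph{The linear term.} Take $W=Z$ and $g=u$, and let $f$ be $v$ or a column of the orthogonal projection $Q$. Then $\norm{f}_\infty\le\norm{f}_2\le1$ and $\norm{g}_\infty=n^{-1/2}$, so the right side of \eqref{eq:bil} is at most $27\theta$. This bounds $v^TZu$ and each entry of $QZu$.

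\paragraph{The quadratic term.} Fix $i$. Let $z^T$ be row $i$ of $Z$, and let $W$ be $Z$ with row and column $i$ set to zero. Separating the terms with $k=i$ gives
\[
(Z^2v)_i=\sum_{j,k}Z_{ij}Z_{jk}v_k=z^TWv-\norm{z}_2^2\,v_i.
\]
As $W$ is independent of $z$, we may condition on $z$ and use \eqref{eq:bil} with $f=z$ and $g=v$. The bounds $\norm{z}_2\le\delta$, $\norm{z}_\infty\le6\nu/\sqrt{\log n}$ and $\norm{v}_\infty\le\nu$ always hold. So with probability at least $1-2/n^3$,
\[
|(Z^2v)_i|\le3\theta\delta+144\nu^3+\delta^2\nu.
\]

We have used \eqref{eq:bil} $2n+1$ times. Since $n\ge2$, the total failure probability is at most $2(2n+1)/n^3\le4/n$. \qed

\end{document}
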